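# Additive Information Decompositions with Prescribed Values on Generic Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an information measure of finite random variables *regular* if it is additive over independent systems and Lipschitz in the entropy distance. Regular measures are asymptotically continuous and cannot be locked. For one variable they are the multiples of Shannon entropy. For two or more variables, we determine their possible values on any compact set of generic distributions, an explicit open class of full measure. A function on such a set extends to a regular measure if and only if it is the restriction of a relabeling-invariant function with Lipschitz gradient. For three variables $S,Y,Z$, suppose that the function is also symmetric in $Y,Z$ and lies strictly between the Shannon bounds on shared information. Then the extension can be chosen to be the shared information of a nonnegative decomposition defined for all finite distributions. The Lipschitz constant depends on the function and on the set.

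## 1 Introduction

Shannon (1948) derived entropy from a few requirements, among them continuity and a chain rule. The theory of information decompositions, begun by Williams and Beer (2010), has sought a comparable derivation. In the bivariate case one looks for nonnegative shared, unique and complementary informations with

$$
\begin{aligned}
I(S;Y)&=SI(S;Y,Z)+UI(S;Y\setminus Z),\\
I(S;Z)&=SI(S;Y,Z)+UI(S;Z\setminus Y),\\
I(S;Y|Z)&=CI(S;Y,Z)+UI(S;Y\setminus Z).
\end{aligned}
$$

Such a *decomposition* amounts to a function $SI$ that is symmetric in $Y,Z$ and satisfies

$$
\max\{0,\ I(S;Y)-I(S;Y|Z)\}\ \le\ SI\ \le\ \min\{I(S;Y),\ I(S;Z)\}. \tag{1}
$$

A chain rule in the target is incompatible with nonnegativity and invariance under relabeling (Matthias et al., 2025). Rauh et al. (2022) proposed the weaker requirement of additivity for independent systems, together with continuity. They also drew attention to asymptotic continuity and to the absence of locking. Of the decompositions they examined, only $I_{\rm BROJA}$ (Bertschinger et al., 2014) is continuous and additive. Lyu et al. (2025) and Liardi et al. (2026) have since tested further formulas for these two properties. This leaves open how far the requirements themselves restrict a decomposition. We answer this question on generic distributions, for a strong form of the requirements.

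A *system* is a tuple $X=(X^1,\dots,X^k)$ of finite random variables, held by $k$ parties. For jointly distributed systems, $XX'$ is the system with components $(X^j,X'^j)$, and

$$
d(X,X')=\sum_j \big[H(X^j|X'^j)+H(X'^j|X^j)\big].
$$

**Definition 1.** A function $F$ of the distribution of a system, defined for all finite alphabets, is *regular* if $F(XX')=F(X)+F(X')$ for independent $X,X'$, and if there is a constant $L$ with $|F(X)-F(X')|\le L\,d(X,X')$ for all jointly distributed $X,X'$. A decomposition is regular if $SI$, and hence also $UI$ and $CI$, is regular.

Thus handing a variable $W$ to any party changes $F$ by at most $L\,H(W)$. The non-locking inequality in Rauh et al. (2022) concerns one argument and has $L=1$. Ours concerns every argument and allows any constant independent of the alphabets.

Generic distributions are specified in Definition 5. Throughout, $k\ge2$, and $\mathcal G$ is a compact set of generic distributions on finitely many alphabets. A *relabeling* permutes each party's alphabet separately. A function on $\mathcal G$ is *of class $C^{1,1}$* if it is the restriction of a relabeling-invariant function with Lipschitz gradient on the corresponding simplices.

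**Theorem 2.** *A function on $\mathcal G$ is the restriction of a regular measure if and only if it is of class $C^{1,1}$.*

**Theorem 3.** *Let $k=3$, and let $f$ be of class $C^{1,1}$ on $\mathcal G$. Suppose that $\mathcal G$ and $f$ are invariant under exchanging $Y$ and $Z$, and that $f$ satisfies both inequalities in (1) strictly on $\mathcal G$. Then there is a regular decomposition with $SI=f$ on $\mathcal G$.*

**Corollary 4.** *Every relabeling-invariant decomposition that is continuous at distributions of full support is a limit of regular decompositions. The convergence is uniform on compact sets of generic distributions, and so holds almost everywhere on every simplex.*

For $k=1$, the regular measures are the multiples of entropy (Matveev and Portegies, 2017). For $k\ge 2$, even a Rényi entropy agrees exactly with a regular measure on $\mathcal G$. Corollary 4 applies to the non-additive decompositions $I_{\min}$, $I_{\rm MMI}$, $I_{\rm red}$ and $I_{\rm dep}$ considered by Rauh et al. (2022).

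Necessity in Theorem 2 is the easy direction. Sufficiency rests on a rigidity property. If two products of generic distributions are at entropy distance $d$, their factors can be matched with $O(d)$ errors. To preserve (1), we need a version of this with arbitrary further factors on both sides.

The closest earlier rigidity results that we know are those of Marton (1981, 1983) on isomorphisms of memoryless correlated sources, and of Amini Khorasgani et al. (2022) on secure simulation without communication. We need an estimate that is linear in the entropy distance and uniform in the further factors. The normed space in which we apply it is due to Matveev and Portegies (2017, 2019).

Sections 2 and 3 collect basic properties and tools. Section 4 constructs the matching, Section 5 accounts for the unmatched factors, and Section 6 proves the theorems.

## 2 Regular information measures

Write $X^{-j}$ for all components other than $X^j$, and $\mathcal X^j,\mathcal X^{-j}$ for the alphabets. Distances between distributions are in the $\ell^1$ norm.

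**Definition 5.** A distribution $P$ of full support, on alphabets of size at least two, is *generic* if the following hold for each $j$, with $P$ viewed as a matrix $P(u,v)$ on $\mathcal X^j\times\mathcal X^{-j}$.

- **(G1)** The entrywise products $P(\cdot,v)P(\cdot,v')$, indexed by unordered pairs with $v=v'$ allowed, are pairwise non-proportional. The same holds for rows.
- **(G2)** The numbers $P(\mathcal A|u)$, for $u\in\mathcal X^j$ and nonempty proper subsets $\mathcal A\subset\mathcal X^{-j}$, are all distinct.

These conditions exclude finitely many proper algebraic sets, so generic distributions form an open set of full measure. Both conditions hold with a uniform gap on $\mathcal G$. For $k=3$, (G2) makes $I(S;Y)$ and $I(S;Z)$ positive, and (G1) makes $I(S;Y|Z)$ and $I(S;Z|Y)$ positive. Hence the interval (1) has positive length at every generic distribution.

We identify a random variable $W$ with the system $(W,\dots,W)$, and put $F(X|W)=\sum_wP(w)F(X|W=w)$.

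**Lemma 6.** *Let $F$ be regular with constant $L$.*

1. *If $\epsilon=\frac12\|P-P'\|\le\frac12$, then $|F(P)-F(P')|\le2L(\epsilon\log|\mathcal X|+k\,h(\epsilon))$, where $\mathcal X$ is the joint alphabet and $h$ is binary entropy.*
2. *$F(XW)=F(X|W)+F(W)$.*
3. *$|F(XX')-F(X)-F(X')|\le2kL\,I(X;X')$, and $|F(X|W)-F(X)|\le2kL\,I(X;W)$.*
4. *$F$ has a locally Lipschitz gradient in the interior of each simplex.*

*Proof.* 1. Use a maximal coupling and Fano's inequality.

2. Generate $N$ copies of $XW$ by drawing $W_1,\dots,W_N$ and reading, whenever $w$ occurs, the next term of an independent list of samples of $X$ given $W=w$. Keeping $W_1,\dots,W_N$ and the first $\lfloor NP(w)\rfloor$ terms of each list gives a system at distance $O(\sqrt N)$. Use additivity and divide by $N$.

3. By part 1 we may assume rational probabilities. Let $(V,V')$ be uniform on the length-$N$ type class of $(X,X')$. It can be coupled to $N$ independent copies at expected Hamming distance $O(\sqrt N)$. Thus $F(VV')=NF(XX')+o(N)$, and likewise for $V$ and $V'$.

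The joint type class has density $\rho=2^{-NI(X;X')+O(\log N)}$ in the product of the marginal type classes. Draw a list of $\lceil N/\rho\rceil$ random permutations, and permute the coordinates of $V'$ by a uniformly chosen member. The number of times a point is covered is binomial with mean at least $N$. So for some list, the resulting law is within $N^{-1/2}$ of the product law. The new system is at distance at most $2k\log\lceil N/\rho\rceil$ from $VV'$. Apply part 1 and divide by $N$. The second inequality follows from the first and part 2.

4. Write $P$ as the equal mixture of $P\pm\eta$, with $W$ the sign. Part 3 gives $|F(P+\eta)+F(P-\eta)-2F(P)|=O(\|\eta\|^2)$, locally uniformly. So the continuous function $F$ is locally semiconvex and semiconcave, which implies the claim. ∎

Part 4 and a smooth cutoff prove necessity in Theorem 2. Part 4 also shows that $I_{\rm BROJA}$, which is not differentiable, is not regular. As a reference point we use instead the minimum intrinsic information of Gohari and Anantharam (2010),

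$$
\delta=\inf_W\ \big[I(S;Y|W)+I(SY;W|Z)\big].
$$

**Lemma 7.** *$F_0=I(S;Y)-\delta$ is regular and satisfies (1).*

*Proof.* Taking $W$ constant or $W=Z$ gives $\delta\le\min\{I(S;Y),I(S;Y|Z)\}$. Also $\delta\ge0$, and $I(S;Y)\le I(S;Y|W)+I(S;W|Z)+I(S;Z)$. This proves (1).

The objective is a fixed linear combination of entropies, and any $W$ can be carried across a coupling. So $\delta$ is Lipschitz. For two independent systems, independent choices of $W$ give subadditivity. Conversely, the chain rule gives, for any $W$ and with $W'=(W,S_1,Y_1)$,

$$
\begin{aligned}
I(S_1S_2;Y_1Y_2|W)&\ge I(S_1;Y_1|W)+I(S_2;Y_2|W'),\\
I(S_1Y_1S_2Y_2;W|Z_1Z_2)&\ge I(S_1Y_1;W|Z_1)+I(S_2Y_2;W'|Z_2).
\end{aligned}
$$

Hence $\delta$ is additive. ∎

## 3 Comparisons

A *comparison* is a system $X$ with two descriptions.

- The left description consists of mutually independent systems $\xi_1,\dots,\xi_N,A_1,A_2$.
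- The right description consists of mutually independent systems $\zeta_1,\dots,\zeta_{N'},B_1,B_2$.

These systems are called *blocks*. The *letters* $\xi_i$ and $\zeta_\ell$ have laws $P_i,Q_\ell\in\mathcal G$, and their indices are *positions*. The blocks $A_s,B_s$ are arbitrary. The variable $X^j$ contains the $j$th components of all blocks, and possibly more. The *defect* is

$$
d=\sum_j\big[H(X^j|\xi^j,A^j)+H(X^j|\zeta^j,B^j)\big].
$$

All definitions and results are symmetric in left and right. No constant below depends on $N$, $N'$ or the blocks $A_s,B_s$. All counts of positions or edges are expected counts.

A *cut* is a pair $(x,y)$ equal to $(X^j,X^{-j})$ or to $(X^{-j},X^j)$. The parts of $\xi_i$ in $x$ and $y$ are denoted $u_i,v_i$, and those of $\zeta_\ell$ are denoted $\tilde u_\ell,\tilde v_\ell$. For a set $R$ of blocks on one side, $x_R$ and $y_R$ are the corresponding parts of $x$ and $y$, and $R^c$ is the set of remaining blocks on that side.

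A conditional law is *$\eta$-close* to a reference law if its expected relative entropy from it is at most $\eta$. We use three standard facts.

- If the reference is a product, the relative entropies of disjoint groups of coordinates sum to at most $\eta$. By Pinsker's inequality, only $O(\eta/\epsilon^2)$ groups then deviate by more than $\epsilon$. The groups may depend on the conditioning variable.
- Further conditioning on $W$ increases $\eta$ by at most the conditional entropy of $W$.
- A conditional mutual information that vanishes under the reference law is at most $\eta$ under the actual law.

**Lemma 8.** *Let each $(x,y_\tau)$, $1\le\tau\le m$, have the law of $(x,y)$, and put $\Delta=\sum_\tau H(y_\tau|x)-H(y_1,\dots,y_m|x)$.*

1. *Given $x$, the law of $(v_{\tau,i})_{\tau,i}$ is $(\Delta+md)$-close to $\prod_{\tau,i}P_i(v_{\tau,i}|u_i)$.*
2. *Given $y_1,\dots,y_m$, the law of $u$ is $(\Delta+2md)$-close to the product law proportional to $\prod_iP_i(u_i)\prod_\tau P_i(v_{\tau,i}|u_i)$.*
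3. *$I(x_R;x_{R^c}|y_1,\dots,y_m)\le\Delta+2md$.*

We call the reference laws in parts 1 and 2 *nominal*.

*Proof.* Let $z,z_\tau$ be the parts of $x,y_\tau$ in the description under consideration. Since $H(x|z)\le d$, the law of $(z_\tau)_\tau$ given $x$ is $(\Delta+md)$-close to the law of conditionally independent copies given $z$. Under that law, different blocks are independent. The claims follow from data processing and the chain rule, since conditioning on the $y_\tau$ instead of the $z_\tau$ costs at most $md$. ∎

For $P\in\mathcal G$, let $T_1$ be the kernel that resamples $v$ given $u$, and $T_2$ the kernel that resamples $u$ given $v$. The next lemma is a quantitative form of the absence of common information in the sense of Gács and Körner (1973); compare Makarychev and Makarychev (2005).

**Lemma 9.** *There is a constant $K$, depending only on $\mathcal G$, such that $\|\alpha-P\|\le K\|\alpha-\alpha T_1T_2\|$ for every law $\alpha$, and such that for every random variable $V$,*

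$$
I(V;\xi)\le K\big[I(V;v|u)+I(V;u|v)\big].
$$

*Proof.* The kernel $T_1T_2$ fixes $P$ and has uniformly positive entries. It is therefore a strict contraction on probability vectors, which gives the first claim. Next,

$$
\mathrm{KL}(\alpha\|P)=O(\|\alpha-P\|^2),\qquad \|\alpha-\alpha T_1T_2\|\le\|\alpha-\alpha T_1\|+\|\alpha-\alpha T_2\|.
$$

Apply Pinsker's inequality and average over posteriors $\alpha$ to obtain the second claim for one letter. Apply that to $\xi_i$ and $(V,\xi_{<i})$, and sum over $i$. By independence of the letters, $\sum_iI(V\xi_{<i};v_i|u_i)\le I(V;v|u)$, and similarly with $u,v$ exchanged. ∎

## 4 Matched letters

Let $r>0$ be small; it is fixed in the proof of Lemma 10. Constants $K$ depend only on $\mathcal G$. Constants $C$ may also depend on the parameters chosen in that proof.

An *edge* is a pair $e=(i,\ell)$ with $\|P_i-\sigma Q_\ell\|<r$ for some relabeling $\sigma$. By (G2), $\sigma$ is unique for small $r$. When discussing $e$, we take $\zeta_\ell$ to have been relabeled by $\sigma$. The edge *fails in $x$* if $u_i\ne\tilde u_\ell$, and *fails in $y$* if $v_i\ne\tilde v_\ell$. Put

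$$
p_e(x)=\Pr(\xi_i\ne\zeta_\ell\mid x).
$$

For each value of $x$, *discard* the positions whose letter has a conditional law more than $r$ from nominal. Then discard a maximal family of disjoint pairs of positions, each pair on one side, whose joint conditional law is more than $r$ from nominal. By Lemma 8, at most $Cd$ positions are discarded.

For $t\le r$, let $M_t(x)$ consist of the edges between remaining positions with $p_e(x)\le t$. This is a matching. Indeed, two edges with a common end would make two nearly independent letters agree with probability at least $1-2r$. Put

$$
\mathrm{err}_x(t)=\mathbb E\sum_{e\in M_t(x)}p_e(x).
$$

**Lemma 10.** *There are $0<t_1<r$, depending only on $\mathcal G$, with the following property. Let $n$ be the maximum, over cuts, of the number of left and right positions not covered by $M_{t_1}(x)$. For $0<t\le t'\le t_1$:*

1. *$\mathrm{err}_x(t)\le C(t^3n+d)$.*
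2. *$M_{t'}(x)\setminus M_t(x)$ has at most $C(t'^2n+d/t)$ edges.*
3. *The matchings $M_t(x)$ for any two cuts differ in at most $C(t^2n+d/t)$ edges.*

*Proof.* **Step 1: propagation.** Let $x'$ be a conditionally independent copy of $x$ given $y$. By Lemma 8, all but $Cd$ letters have a posterior, given $(x,x')$, within $r$ of nominal. Suppose that this is so at both ends of an edge $e\in M_r(x)$ that fails in $x'$. The edge does not fail in $x$, so by (G1) the posteriors of $v_i$ and $\tilde v_\ell$ are a constant distance apart. Hence $e$ fails in $y$ with conditional probability at least $1/K$.

Averaging over $x'$, we obtain numbers $q_e(x)\ge0$ with

$$
\mathbb E[p_e(y)|x]\le Kp_e(x)+q_e(x),\qquad \mathbb E\sum_{e\in M_r(x)}q_e(x)\le Cd. \tag{2}
$$

We enlarge $q_e(x)$ to include the conditional probability that an end of $e$ is discarded at $y$. This preserves (2).

Let $p_*$ be the least probability occurring in $\mathcal G$. By Markov's inequality there is $\Lambda\ge2$, independent of small $r$, such that for $\Lambda t\le r$,

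$$
\Pr(e\notin M_{\Lambda t}(y)\mid x)\le p_*/4\qquad\text{if }e\in M_t(x)\text{ and }q_e(x)\le t. \tag{3}
$$

**Step 2: contraction.** Take conditionally independent copies $y_0,y_1,\dots$ of $y$ given $x$. For an edge $e=(i,\ell)$, let $w_1,\dots,w_m$ list every possible value of $v_i$ exactly $m'$ times, and put $\lambda(u)=\prod_\tau P_i(w_\tau|u)$. Let $E_e$ be the event that

- $e\in M_{\Lambda t}(y_1)$,
- $e$ fails in $y_0$, and
- $v_{\tau,i}=\tilde v_{\tau,\ell}=w_\tau$ for $1\le\tau\le m$.

The number $m$ takes only finitely many values. Put

$$
\Phi_e=\mathbf 1[u_i\ne\tilde u_\ell]\Big(\frac1{\lambda(u_i)}+\frac1{\lambda(\tilde u_\ell)}\Big).
$$

Condition on $\mathbf y=(y_0,\dots,y_m)$, which determines $E_e$. On $E_e$, except for $Cd$ edges, the vectors

$$
\Big(\frac{\Pr(u_i=u|\mathbf y)}{\lambda(u)}\Big)_u\qquad\text{and}\qquad\Big(\frac{\Pr(\tilde u_\ell=u|\mathbf y)}{\lambda(u)}\Big)_u
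$$

are multiples of two different columns of $P_i$, up to a relative error that tends to zero with $r$ for fixed $m'$. This follows from Lemma 8. The columns are not proportional. So the distance between the two vectors is at least $1/K$ times the sum of the entries of the first. That distance is at most $\mathbb E[\Phi_e|\mathbf y]$. Therefore, for $r$ small in terms of $m'$,

$$
\mathbb E\sum_e\frac{\mathbf 1_{E_e}}{\lambda(u_i)}\le K\,\mathbb E\sum_e\mathbf 1_{E_e}\Phi_e+Cd, \tag{4}
$$

with $K$ independent of $m'$.

We now estimate both sides by conditioning on $x$. For an edge as in (3), $\Pr(E_e|x)\ge p_e(x)\lambda(u_i)/4$. The other edges of $M_t(x)$ have $p_e\le q_e$. So the left side of (4) is at least $\mathrm{err}_x(t)/4-Cd$.

Distinct values of $u$ have distinct conditional laws. Hence there is $\vartheta<1$ such that, for $u\ne u'$,

$$
\prod_\tau\min\{P_i(w_\tau|u),P_i(w_\tau|u')\}\le\vartheta^{m'}\min\{\lambda(u),\lambda(u')\}.
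$$

Integrate over $y_2,\dots,y_m$, setting aside the at most $Cd$ edges with an end discarded at $x$. The expectation on the right of (4) is then at most $Cd$ plus $K\vartheta^{m'}$ times the number of edges of $M_{\Lambda t}(y_1)$ that fail in $y_0$. By (2) for the reversed cut, this number is at most $K\,\mathrm{err}_y(\Lambda t)+Cd$. Choosing first $m'$ and then $r$, we get

$$
\mathrm{err}_x(t)\le\Lambda^{-3}\,\mathrm{err}_y(\Lambda t)+Cd\qquad\text{for }t\le t_1:=r/\Lambda. \tag{5}
$$

**Step 3: iteration.** Since $M_r(x)$ is a matching, $\mathrm{err}_x(r)\le\mathrm{err}_x(t_1)+n$. Maximizing (5) over cuts gives $\mathrm{err}_x(t_1)\le n+Cd$, and iterating (5) proves part 1. Part 2 follows by summing over dyadic ranges of $p_e$.

By (2), part 1 and Markov's inequality, $M_t(x)\setminus M_t(y)$ has at most $C(t^2n+d/t)$ edges. For $j'\ne j$ we have $\mathbb E[p_e(X^{-j})|X^{j'}]=p_e(X^{j'})$. So the same bound holds for $M_t(X^{j'})\setminus M_t(X^{-j})$. Together these prove part 3. ∎

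Matched letters cancel in any sum of values of a $C^{1,1}$ function.

**Lemma 11.** *Let $f$ be of class $C^{1,1}$, let $0<t\le t_1$, and put $\eta=t^2n+d/t$. Let $U_1,U_1'$ be the sets of left and right positions not covered by $M_t(X^1)$. Then*

$$
\sum_if(P_i)-\sum_\ell f(Q_\ell)=\mathbb E\sum_{i\in U_1}f(P_i)-\mathbb E\sum_{\ell\in U_1'}f(Q_\ell)+O_f\big(\eta+\sqrt{\eta n}\big).
$$

*Proof.* Use the cut $(X^1,X^{-1})$. Let $s_i,s_i'$ be the partners of $i$ in $M_t(x)$ and $M_t(y)$, with a special value for no partner. Let $\alpha_i,\alpha_i'$ be the laws of $(s_i,\xi_i)$ and $(s_i',\xi_i)$.

Consider the squared Hellinger distances from $\alpha_i$ to $\alpha_iT_1$, from $\alpha_i'$ to $\alpha_i'T_2$, and from $\alpha_i$ to $\alpha_i'$. Summed over $i$, the first two are $O(d)$ by Lemma 8, and the third is $O(\eta)$ by Lemma 10. By the triangle inequality and data processing, the squared Hellinger distances from $\alpha_i$ to $\alpha_iT_1T_2$ sum to $O(\eta)$. These two laws have the same marginal on $s_i$. Lemma 9 now gives, for the conditional law $\hat P_i$ of $\xi_i$ given $s_i$,

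$$
\sum_i\mathbb E\|\hat P_i-P_i\|^2=O(\eta).
$$

Since $\mathbb E\hat P_i=P_i$, the linear term in Taylor's formula vanishes, and $\sum_if(P_i)=\sum_i\mathbb Ef(\hat P_i)+O_f(\eta)$. The same holds on the right.

An edge $e=(i,\ell)$ contributes to the two sums through the laws of $\xi_i$ and $\zeta_\ell$ conditioned on the same event $e\in M_t(x)$. These contributions differ in total by $O_f(\mathrm{err}_x(t))$. There are $O(n+\eta)$ unmatched positions. By Cauchy–Schwarz, replacing their conditional laws by $P_i$ or $Q_\ell$ costs $O_f(\sqrt{\eta(n+\eta)})$. ∎

## 5 Unmatched letters

Throughout this section we consider a sequence of comparisons with $d=o(n)$, and choose $t\to0$ with $d/t=o(n)$. We show that the unmatched left letters are carried by $B_1$ and $B_2$.

Let $U$ be the set of left positions not covered by any $M_t(X^j)$. By Lemma 10 it has size $O(n)$, and it differs by $o(n)$ positions from the uncovered set of each single $M_t(X^j)$.

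Say that $V$ is *known to* $W$ if $H(V|W)=o(n)$. A word restricted to a random set has blanks elsewhere, so it also records that set. We use three rules.

- **(K1)** Suppose two words on a set of size $O(n)$ differ in $o(n)$ places. Then each is known to the other together with that set. This is Fano's inequality.
- **(K2)** If $V$ is known to $(W,W_1)$ and to $(W,W_2)$, and $I(W_1;W_2|W)=o(n)$, then $V$ is known to $W$. Indeed, $H(V|W)\le H(V|WW_1)+H(V|WW_2)+I(W_1;W_2|W)$.
- **(K3)** For any cut, if $u|_D$ is known to $y$, or to two conditionally independent copies of $y$ given $x$, then $D$ has size $o(n)$. Indeed, further conditioning on $u|_D$ leaves the law of $u$ $o(n)$-close to nominal, while each position in $D$ contributes at least a positive constant to the relative entropy.

By (K1), $U$ is known to each party. Append $U$ to every $X^j$, and write $X_0^j$ for the original variable. This gives a comparison with defect $d'=o(n)$. The matchings and the numbers $p_e$ continue to refer to the original comparison.

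**Lemma 12.** *For every set $R$ of right blocks there is a set $J(R)\subseteq U$, a function of $X$, with the following properties. They hold for each cut $(x,y)=(X^j,X^{-j})$, uniformly in $R$.*

1. *$J(R)$ differs in $o(n)$ positions from a set $J_R^j$ that is a function of $X_0^j$.*
2. *Some function of $(x,y_R)$ agrees with $v$ at all but $o(n)$ positions of $J(R)$.*
3. *$\xi|_{J(R)}$ is known to $(x,y_R)$, and $\xi|_{U\setminus J(R)}$ is known to $(x,y_{R^c})$.*

*Proof.* **Step 1: an array of copies.** We use conditional copies, as in Zhang and Yeung (1998). Fix $j$ and write $\beta=y_R$, $\gamma=y_{R^c}$. Let $m\to\infty$ with $m^6d'=o(n)$.

Take $y_{11}=y,y_{12},\dots,y_{1m}$ conditionally i.i.d. given $(x,\beta)$, with $\gamma$-parts $\gamma_1,\dots,\gamma_m$. Extend this row to $m$ rows that are conditionally i.i.d. given $(x,\gamma_1,\dots,\gamma_m)$. The entry $y_{pq}$ has parts $\beta_p,\gamma_q$, and $(x,y_{pq})$ has the law of $(x,y)$. Moreover,

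$$
\begin{aligned}
H(\beta_{1..m},\gamma_{1..m}|x)&=mH(\beta_1,\gamma_{1..m}|x)-(m-1)H(\gamma_{1..m}|x)\\
&\ge mH(\beta|x)+mH(\gamma|x)-m^2I(\beta;\gamma|x),
\end{aligned}
$$

and $I(\beta;\gamma|x)\le d'$. Thus, given $x$, the $\beta_p$ and $\gamma_q$ are $O(m^2d')$-close to independent samples of $\beta$ given $x_R$ and of $\gamma$ given $x_{R^c}$. Also $H(y_{pq}|\beta_p,\gamma_q)\le d'$. These two facts supply the approximate conditional independences used in Steps 2 to 4.

**Step 2: the letters in the array.** In any $2\times2$ subarray, either diagonal determines the other up to entropy $2d'$. By Lemma 8, the posterior of $u$ given all four entries is $O(m^2d')$-close to the nominal posterior from each diagonal. By (G1), for all but $O(m^6d')=o(n)$ positions $i$,

$$
\{v_{pq,i},v_{p'q',i}\}=\{v_{pq',i},v_{p'q,i}\}\quad\text{as multisets, for all }p\ne p',\ q\ne q'.
$$

An array with this property has all rows constant or all columns constant. To see this, suppose that two entries in a row differ. The identity forces their two columns to be constant. Every other entry in that row differs from one of the two, so its column is constant as well.

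By Lemma 8, the diagonal letters are close to independent samples from $P_i(\cdot|u_i)$. So at all but $o(n)$ positions of $U$, both halves of the diagonal are non-constant, and the frequencies on the diagonal identify $u_i$. Let $J^j$ be the set of $i\in U$ whose first row is constant. Up to $o(n)$ exceptions, on $J^j$ every column repeats the diagonal, and on $U\setminus J^j$ every row does.

**Step 3: who knows $J^j$.** Up to $o(n)$ errors, $J^j$ can be read from either the upper left or the lower right quarter of the array. By (K1) and (K2), it is known to $x$. It can also be read from the first row, which is known to $(y,\gamma_{2..m})$, or from the first column, which is known to $(y,\beta_{2..m})$. So it is known to $y$.

On $J^j$ we have $v_{11}=v_{12}$. On $U\setminus J^j$ we have $v_{11}=v_{21}$, up to $o(n)$ errors. By (K2), part 3 holds for $J^j$ and this cut.

**Step 4: the parties agree.** Construct the arrays for all $j$, conditionally independently given $X$. For $j'\ne j$, the set $D=J^j\setminus J^{j'}$ is known to $y=X^{-j}$. The first column shows that $u|_D$ is known to $(y,\beta_{2..m})$. Step 3 for $j'$ shows that it is known to $(y,x_{R^c})$. By (K2) it is known to $y$, so $D$ has size $o(n)$ by (K3). Hence $J=J^1$ is known to every party and satisfies part 3 for every $j$.

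**Step 5: removing the extra randomness.** Let $(y',U',J')$ be a conditionally independent copy of $(y,U,J)$ given $X_0^j$, and put $D=J\cap(U'\setminus J')$. By part 3 for another party, $u|_D$ is known to $(y,y',x_R)$ and to $(y,y',x_{R^c})$. Lemma 8(3), (K2) and (K3) show that $D$ has size $o(n)$.

The sets $U$ and $U'$ differ in $o(n)$ positions, so by symmetry $J$ and $J'$ do too. Fixing the independent randomness used to draw $J'$ gives $J_R^j$. Put $J(R)=J_R^1\cap U$. Parts 1 and 3 follow. For part 2, use $v_{12}$ and fix the independent randomness that generates it from $(x,\beta)$. ∎

The map $R\mapsto J(R)$ respects Boolean operations in the following sense. Associate to $R$ the set $J(R)$, and to $R^c$ either $J(R^c)$ or $U\setminus J(R)$.

> **(B)** If a bounded number of sets of right blocks have empty intersection, then the intersection of their associated sets has size $o(n)$.

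Indeed, by part 3 and repeated use of (K2), the restriction of $v$ to that intersection is known to $x$. Now apply (K3) to the reversed cut.

Let $\mathcal L$ be the set of all right letters. By (B), the sets $J(\mathcal L)$, $J(\{B_1\})$ and $J(\{B_2\})$ partition $U$, up to $o(n)$ positions.

We next use the dictatorship test that combines the tests of Blum et al. (1993) and Kalai (2002); see O'Donnell (2014, Section 7.1). Let $g$ be a $\{0,1\}$-valued function on the subsets of a finite set. Suppose that each of the following holds with probability at least $1-\epsilon$:

- $g(R)+g(R')+g(R\triangle R')$ is even, for independent uniform $R,R'$;
- $g(R_1),g(R_2),g(R_3)$ are not all equal, for a uniform triple such that each element belongs to one or two of the three sets.

Then there is an element $\ell$ such that $g(R)=\mathbf 1[\ell\in R]$ for a fraction $1-O(\epsilon)$ of the sets $R$. The implied constant is absolute.

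**Lemma 13.** *$J(\mathcal L)$ has size $o(n)$.*

*Proof.* **Step 1: finding partners.** For $i\in J(\mathcal L)$, apply the test to $R\mapsto\mathbf 1[i\in J_R^j]$, where $R\subseteq\mathcal L$. Each way of failing corresponds to an empty intersection of at most four sets of blocks. By (B), the failure probabilities sum to $o(n)$.

Let $\pi^j(i)$ be the best-fitting element $\ell$; it is a function of $X_0^j$. Distinct elements give functions that disagree on half of all $R$. Hence the $\pi^j$ have a common value $\pi$ on a set $I\subseteq J(\mathcal L)$ that omits $o(n)$ positions. The pair $(I,\pi|_I)$, written $(I,\pi)$ below, is known to every party.

**Step 2: one letter determines the other.** Fix a cut $(X^j,X^{-j})$. Choose $R\subseteq\mathcal L$ uniformly and independently, and put

$$
x^*=(x,I,\pi,R,y_R),\qquad I_R=\{i\in I:\pi(i)\notin R\}.
$$

Given $x^*$, the law of $\tilde v|_{\mathcal L\setminus R}$ is $o(n)$-close to nominal, by Lemma 8. The same holds for $v|_{I_R}$. Indeed, $I_R$ lies in $U\setminus J(R)$ up to $o(n)$ positions. So this word is known to $(x,I,\pi,R,y_{R^c})$, and conditioning on $y_R$ adds only $o(n)$ information about it.

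For $i\in I_R$, use the predictor of Lemma 12(2) for the set $R\cup\{\pi(i)\}$. This set is uniform among those containing $\pi(i)$. We obtain maps $g_i$, depending only on $x^*$, such that

$$
v_i=g_i(\tilde v_{\pi(i)})\quad\text{for all but $o(n)$ positions }i\in I_R.
$$

Pair up as many positions as possible within each fibre of $\pi$. For a pair in $I_R$, the prediction confines $(v_i,v_{i'})$ to the values of $(g_i,g_{i'})$. More generally, form as many disjoint groups of size $c$ as possible within fibres, where $2^c$ exceeds the size of every joint alphabet in $\mathcal G$. The predicted values for such a group omit some word, whereas the nominal law gives every word a probability bounded below. So only $o(n)$ groups can be formed. After deleting $o(n)$ positions from $I$, every fibre of $\pi$ has fewer than $c$ elements. Consequently, any exceptional set of $o(n)$ right positions affects only $o(n)$ positions of $I$.

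**Step 3: the partners form edges.** For all but $o(n)$ positions $i\in I_R$, with $\ell=\pi(i)$, the map $g_i$ carries $Q_\ell(\cdot|\tilde u_\ell)$ to within $o(1)$ of $P_i(\cdot|u_i)$. The existence of such a map does not depend on $R$, and each $i\in I$ lies in $I_R$ with probability $\frac12$. So such a map exists for all but $o(n)$ positions of $I$. This has two consequences.

First, the map is onto. So, for each $j$, the alphabet of $\zeta_\ell^{-j}$ is at least as large as that of $\xi_i^{-j}$.

Second, for a fixed value $v$, the number $P_i(v|u_i)$ is within $o(1)$ of $Q_\ell(\mathcal A|\tilde u_\ell)$ for a nonempty proper set $\mathcal A$. By (G2), it determines $\tilde u_\ell$. Thus $\zeta_\ell^j=\tau^j_{i\ell}(\xi_i^j)$, for maps $\tau^j_{i\ell}$ that depend only on $P_i$ and $Q_\ell$.

Lemma 9, applied to $V=(A_1,A_2,I,\pi)$, shows that $(I,\pi)$ has $o(n)$ information about $\xi$. The same holds for $\zeta$. Hence, for all but $o(n)$ positions, the maps $\tau^j_{i\ell}$ carry $P_i$ to within $o(1)$ of $Q_\ell$. They are therefore onto, and by the first consequence they are bijections. So, with $o(n)$ exceptions, $(i,\pi(i))$ is an edge that does not fail.

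**Step 4: few such edges were missed.** The pairs $(i,\pi^1(i))$ with $i\in J_{\mathcal L}^1$ are functions of $X_0^1$. Fix $t'\le t_1$. By Step 3 and Markov's inequality, all but $o(n)$ of them belong to $M_{t'}(X_0^1)$. Those with $i\in U$ do not belong to $M_t(X_0^1)$. By Lemma 10(2), $J(\mathcal L)$ has size at most $Ct'^2n+o(n)$. Since $t'$ is arbitrary, the claim follows. ∎

It remains to show that a block pays for the letters it carries. These letters need not be functions of the block alone, because the other blocks may determine how they are read. We deal with this by reusing one copy of the other blocks many times.

**Lemma 14.** *If $F$ is a nonnegative regular measure and $J=J(\{B_s\})$, then*

$$
F(B_s)\ge\mathbb E\sum_{i\in J}F(P_i)-o(n).
$$

*Proof.* Write $B=B_s$ and $A=A_1A_2$, and let $\Gamma$ consist of the other right blocks. Choose $m$ with $H(\Gamma)=o(mn)$. In this proof, "known" and $\approx$ refer to errors $o(mn)$.

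Take independent copies $\Gamma_{(0)}$, $B_{(\tau)}$ and $\xi'_{(\tau)}$ of $\Gamma$, $B$ and the whole word $\xi$, for $1\le\tau\le m$. At stage $\tau$:

- draw $(\xi_{(\tau)},A_{(\tau)},J_{(\tau)})$ from the conditional law of $(\xi,A,J)$ given $(B,\Gamma)=(B_{(\tau)},\Gamma_{(\tau-1)})$;
- draw $(\tilde B_{(\tau)},\Gamma_{(\tau)})$ from the conditional law of $(B,\Gamma)$ given $(\xi,A)=(\xi'_{(\tau)},A_{(\tau)})$.

By induction, the $\xi_{(\tau)}$, the $\tilde B_{(\tau)}$ and $\Gamma_{(m)}$ are mutually independent, with the laws of $\xi$, $B$ and $\Gamma$. Use bold letters for sequences over $\tau$, and put $\mathbf X=\mathbf B\boldsymbol\xi'$ and $\tilde{\mathbf X}=\tilde{\mathbf B}\boldsymbol\xi$.

Each party can follow its part of the construction forwards from $\mathbf X$, or backwards from $\tilde{\mathbf X}$, at total entropy cost $o(mn)$. So $d(\mathbf X,\tilde{\mathbf X})\approx0$, and $\mathbf J$ is known to every party in either system. By Lemma 12(3), $W=\boldsymbol\xi|_{\mathbf J}$ is known to $(\mathbf B,\boldsymbol\xi'^j)$ for every $j$. Lemma 9 gives

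$$
I(\mathbf BW;\boldsymbol\xi')\approx0,\qquad I(\tilde{\mathbf B}\mathbf J;\boldsymbol\xi)\approx0.
$$

The first relation and Lemma 6(3) imply

$$
F(\tilde{\mathbf X}|W)\approx F(\mathbf X|W)\approx F(\mathbf B|W)+F(\boldsymbol\xi')\ge F(\boldsymbol\xi'). \tag{6}
$$

By the second relation, given $\mathbf J$ and the rest of $\tilde{\mathbf X}$, the letters in $\mathbf J$ are $o(mn)$-close to their product law. A law on $q$ letters at relative entropy $\eta$ from a product can be coupled to it at expected Hamming distance $O(\sqrt{q\eta})$ (Marton, 1986). So, given $\mathbf J$, the system formed by these letters has average value $\approx m\,\mathbb E\sum_{i\in J}F(P_i)$. Using Lemma 6(2) and 6(3),

$$
F(\tilde{\mathbf X})\approx F(\tilde{\mathbf X}\mathbf J)\ge F(\tilde{\mathbf X}|\mathbf J)\approx m\,\mathbb E\sum_{i\in J}F(P_i)+F(\tilde{\mathbf X}|W).
$$

Finally, $F(\tilde{\mathbf X})=mF(B)+F(\boldsymbol\xi')$. Insert (6) and divide by $m$. ∎

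## 6 Extension

**Theorem 15.** *Let $F_1,F_2,G_1,G_2$ be nonnegative regular measures. Let $f$ be of class $C^{1,1}$ on $\mathcal G$, with $-G_s<f<F_s$ on $\mathcal G$ for $s=1,2$. Then there is a regular measure $F$ that equals $f$ on $\mathcal G$ and satisfies $-G_s\le F\le F_s$ on all finite distributions.*

*Proof.* We first show that there is a constant $C$ such that every comparison satisfies

$$
\sum_if(P_i)-\sum_\ell f(Q_\ell)\le\sum_s\big[F_s(B_s)+G_s(A_s)\big]+Cd. \tag{7}
$$

Otherwise there is a sequence of comparisons that violate (7) with constants tending to infinity. If $n=O(d)$ along a subsequence, Lemma 11 with $t=t_1$ bounds the left side by $O(d)$, a contradiction. So $d=o(n)$, and Section 5 applies.

By compactness, the strict inequalities on $\mathcal G$ hold with a margin $\epsilon>0$. By (B) and Lemma 13, the sets $J(\{B_1\})$ and $J(\{B_2\})$ partition the unmatched left positions, up to $o(n)$. Lemma 14 gives

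$$
\mathbb E\sum_{i\in U_1}f(P_i)\le F_1(B_1)+F_2(B_2)-\epsilon\,\mathbb E|U_1|+o(n).
$$

Exchanging left and right gives

$$
-\mathbb E\sum_{\ell\in U_1'}f(Q_\ell)\le G_1(A_1)+G_2(A_2)-\epsilon\,\mathbb E|U_1'|+o(n).
$$

By Lemma 10(3), $\mathbb E(|U_1|+|U_1'|)\ge n-o(n)$. Lemma 11 now shows that (7) eventually holds with $C=0$. This contradiction proves (7).

We use the following construction of Matveev and Portegies (2019, Sections 2–4). There is a real normed space spanned by classes $[X]$ of systems, in which $[XX']=[X]+[X']$ for independent systems and

$$
\|[X]-[X']\|=\lim_{N\to\infty}\frac1N\inf d(X^{\otimes N},X'^{\otimes N}).
$$

The infimum is over couplings. (Their distance sums over all subsets of the parties and is equivalent to ours.) The regular measures are exactly the bounded linear functionals on this space. Define

$$
p(w)=\inf\Big\{\sum_Pc_Pf(P)+\sum_s\big[F_s(b_s)+G_s(a_s)\big]+C\Big\|w-\sum_Pc_P[P]-\sum_s(b_s-a_s)\Big\|\Big\}.
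$$

Here $(c_P)$ ranges over finitely supported real families on $\mathcal G$, and $a_s,b_s$ range over nonnegative linear combinations of classes of systems.

For $w=0$ the expression in braces is nonnegative. To see this, approximate all coefficients by rationals and clear denominators. Place the $a_s$ and the letters with $c_P<0$ on the left, and the $b_s$ and the letters with $c_P>0$ on the right. Then apply (7) to nearly optimal couplings of high tensor powers.

It follows that $|p(w)|\le C\|w\|$, and $p$ is sublinear by construction. The Hahn–Banach theorem gives a linear functional $F\le p$, which is therefore regular. The inequalities $p(\pm[P])\le\pm f(P)$ give $F=f$ on $\mathcal G$. The inequalities $p([X])\le F_s(X)$ and $p(-[X])\le G_s(X)$ give the required bounds. ∎

*Proof of Theorem 2.* Necessity was shown after Lemma 6. For sufficiency, apply Theorem 15 with all $F_s$ and $G_s$ equal to a large multiple of the joint entropy. ∎

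*Proof of Theorem 3.* With $F_0$ from Lemma 7, put

$$
\begin{aligned}
F_1&=I(S;Y)-F_0, & G_1&=F_0,\\
F_2&=I(S;Z)-F_0, & G_2&=F_0-I(S;Y)+I(S;Y|Z).
\end{aligned}
$$

These measures are regular and nonnegative. By Lemma 6(4), $f-F_0$ is of class $C^{1,1}$ on $\mathcal G$. Let $F$ be its extension from Theorem 15. Then $F+F_0$ is regular, equals $f$ on $\mathcal G$, and satisfies (1) everywhere. Averaging over the exchange of $Y$ and $Z$ preserves these properties and gives $SI$. ∎

*Proof of Corollary 4.* Exhaust the generic distributions on all alphabets by compact sets that are invariant under relabelings and under exchange of $Y,Z$. On each such set, the length of the interval (1) is bounded away from zero. Move the given $SI$ slightly towards the midpoint of this interval, approximate the result uniformly by a polynomial on each simplex, and average over the symmetries. Theorem 3 applies to the resulting function. Let the approximation error tend to zero along the exhaustion. ∎

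## 7 Conclusions

For two or more variables, regularity imposes only relabeling invariance and a Lipschitz gradient on compact sets of generic distributions. For decompositions, nonnegativity on all distributions excludes no symmetric function of this class that lies strictly between the Shannon bounds. Additivity, asymptotic continuity and non-locking with an unspecified constant therefore cannot single out a decomposition, and cannot narrow the open interval (1) at any generic distribution.

The extensions are obtained non-constructively. Their Lipschitz constants depend on the prescribed function and on the compact set. They need not satisfy data processing inequalities or the Blackwell property, so requirements of that kind may still restrict a decomposition substantially.

Some genericity assumption is necessary, since additivity ties the value at a product distribution to the values at its factors. Conditions (G1) and (G2) also exclude the familiar deterministic gates. We do not know which prescribed values extend to a regular decomposition on compact sets that contain distributions without full support.
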